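# Probabilistic Smoothing with Self-Similar Kernels: Near-Optimal Query Complexity for Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing a transformed objective is a common approach to global black-box optimization, but its complexity guarantees usually stop at stationarity of the surrogate. We determine the cost of reaching the global optimum itself for *funnels*: bounded functions whose optimality gap shrinks proportionally whenever a point moves at least a fraction $h$ of the way to the maximizer. Funnels may be discontinuous and may have arbitrarily many local maxima. Smoothing with a new adaptive kernel maximizes a $d$-dimensional funnel with $\tilde O(d^3)\,e^{\tilde O(dh)}$ evaluations, where $\tilde O$ hides powers of $\log(d/\varepsilon)$. Conversely, every randomized algorithm needs $\Omega(d^3)$ evaluations, even for $h=0$, and also needs $e^{\Omega(dh)}$. In particular, the query complexity of star-convex optimization is $\tilde\Theta(d^3)$. The same kernel gives regret $\tilde O(d^{3/2}\sqrt T)$ for adversarial bandit convex optimization. This improves Lattimore's $\tilde O(d^{5/2}\sqrt T)$ and attains the rate conjectured by Bubeck, Eldan and Lee. All bounds count evaluations rather than running time.

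## 1 Introduction

A black-box objective can have many local maxima and no usable derivatives. Probabilistic smoothing addresses both difficulties by averaging the objective against a kernel.

Gaussian homotopy shrinks the kernel gradually, in nested loops or in a single loop (Hazan et al., 2016; Iwakiri et al., 2022). Xu (2025) keeps the kernel fixed and amplifies the objective before smoothing it. Jang et al. (2026) extend this approach to other kernels and monotone transforms. They localize the stationary points of the surrogate near the global maximizer, and they bound the time needed to make the surrogate's gradient small.

These statements do not bound the cost of global optimization, because the gradient can be exponentially small far from the maximizer. Indeed, no polynomial bound is possible for all continuous objectives with a unique maximizer. Two questions remain. How much multimodality can be overcome with polynomially many evaluations? Is there a kernel that makes smoothing as good as any other algorithm?

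We answer both for a class defined by a single inequality. Call $f$ an $(h,\gamma)$-*funnel* if, for some maximizer $x^*$,

$$f\big((1-s)x+sx^*\big)\ \ge\ f(x)+\gamma s\,\big(f(x^*)-f(x)\big)\qquad\text{for all }x\text{ and all }s\in[h,1].$$

Nothing is required of moves in other directions or of moves shorter than $h$. Thus $h$ measures the relative size of the local traps. The case $h=0$ gives the quasar-concave functions, and $h=0$, $\gamma=1$ gives the star-concave functions.

**Table 1.** Black-box guarantees, for fixed $\gamma$. Two-sided bounds are for $\varepsilon=d^{-2}$.

| Work | Objective | Guarantee | Bound |
|---|---|---|---|
| Jang et al. (2026) | continuous | small surrogate gradient | about $d^2/\varepsilon^2$ iterations, at fixed amplification |
| Protasov (1996); Kerger (2026) | concave | global | $\tilde\Theta(d^2)$, deterministic |
| Belloni et al. (2015) | within $\varepsilon/d$ of concave | global | $\tilde O(d^{4.5})$ |
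| Lee and Valiant (2016) | star-concave | global | $\mathrm{poly}(d,\log\frac1\varepsilon)$ |
| **Corollary 4.5** | funnel, $h\le 1/(d\log^3d)$ | global | $\tilde\Theta(d^3)$ |
| **Corollary 4.5** | funnel, $h=d^{-a}$, $0<a<1$ | global | $\exp(d^{1-a+o(1)})$ |
| Lattimore (2020) | adversarial convex losses | regret | $\tilde O(d^{5/2}\sqrt T)$ |
| **Corollary 4.7** | adversarial convex losses | regret | $\tilde O(d^{3/2}\sqrt T)$ |

Our method keeps a distribution over candidate maximizers. It smooths with a kernel that is essentially unchanged by a step toward a random candidate. A random candidate therefore offers no average improvement, whereas the true maximizer does. The main difficulty is to build such a kernel so that one evaluation tests most candidates at once. The contributions are as follows.

- We construct such a kernel for every finitely supported distribution of candidates, by minimizing a penalized entropy (Theorem 4.2).
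- With a logarithmic transform, the kernel globally maximizes funnels (Theorem 4.3).
- We prove that both the factor $d^3$ and the exponent $dh$ are necessary, up to logarithms (Theorem 4.4).
- We obtain $\tilde O(d^{3/2}\sqrt T)$ regret for noisy and adversarially changing objectives (Theorem 4.6).

## 2 Related Work

**Smoothing for global optimization.** Hazan et al. (2016) prove global guarantees when the smoothed objectives are locally strongly convex along a path of minimizers. Yi et al. (2026) study global convergence of diffusion-style smoothing. Closest to our setting, Lee and Valiant (2016) minimize measurable star-convex functions in polynomial time. They drive an ellipsoid method with a Gaussian average of the logarithm of the objective, and we take the logarithmic transform from them. Hinder et al. (2020) treat smooth quasar-convex functions with gradients.

**Kernels for bandit optimization.** Bubeck, Eldan and Lee (2021) introduced kernelized exponential weights. They also introduced the *core* of a distribution, which is the fixed point of a random contraction toward it. Both ideas underlie our method. They work with a Gaussian substitute for the core, obtain regret $\tilde O(d^{9.5}\sqrt T)$, and conjecture that the optimal regret is $\tilde\Theta(d^{3/2}\sqrt T)$. The best adversarial bound we know of is Lattimore's (2020), which, like ours, does not restrict computation. Lattimore and György (2023) obtain the exponent $3/2$ for a fixed, unconstrained convex loss with stochastic noise.

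**Lower bounds.** Kerger (2026) and Zhang et al. (2026) prove lower bounds for convex optimization from exact values. Rajaraman (2026) shows that noisy convex bandits are harder than linear bandits by hiding the minimizer in an unknown tube and tracking posterior Fisher information. Our cubic lower bound adapts both devices. Our exponential lower bound hides a cone around a random direction, as Risteski and Li (2016) do for approximately convex functions.

**Relation to the present work.** The main new ingredient is a self-similar kernel with bounded likelihood ratios, which requires no regularity of the candidate distribution. Its pruning step is an entropic analogue of outlier removal (Dunagan and Vempala, 2004). In the cubic lower bound, Hardy's inequality limits the information gained per query, and the noise is frozen along rays into a deterministic objective.

## 3 Probabilistic Smoothing with Self-Similar Kernels

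Let $\mathcal S\subset\mathbb R^d$ be a known convex body and let $f:\mathcal S\to[0,1]$ be Borel. An algorithm evaluates $f$ at adaptively chosen points of $\mathcal S$. Our assumptions are affine invariant, so by John's theorem we take $\mathbb B\subset\mathcal S\subset d\,\mathbb B$, where $\mathbb B$ is the unit ball. The letters $C$ and $c$ without subscripts denote positive absolute constants.

**The kernel.** Lift $x\in\mathcal S$ to $\bar x=(1,x)\in\mathbb R^{d+1}$. For $z=z_0\bar x$ with $z_0>0$, write $\mathrm{pr}(z)=x$. Adding a multiple of $\bar v$ to $z$ moves $\mathrm{pr}(z)$ toward $v$:

$$\mathrm{pr}(z+r\bar v)=(1-s)\,\mathrm{pr}(z)+sv,\qquad s=\frac{r}{z_0+r}.\tag{1}$$

Let $\mathrm D(a)$ be the law of the sum of the points of a Poisson process on $(0,1]$ with intensity $a\,dw/w$. This is the generalized Dickman law, and its mean is $a$. Multiplying the sum by $r$ has the same effect in law as replacing $(0,1]$ by $(0,r]$. So enlarging it is the same as adding points.

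Fix $b\ge1$ and let $N=R\,\bar U$, where $U$ is uniform on $\mathcal S$ and $\log R$ is independent and uniform on $[-2b,-b]$. This small perturbation gives the kernel a density.

Let $\nu$ be a finitely supported distribution on $\mathcal S$. Given a set $A$ of *active* candidates, write $\nu_A=\nu(\cdot\mid A)$. Given step sizes $c_v\in(1,e]$, a number $m>0$ and an integer $L$, put

$$Z=\sum_{v\in A}c_vD_v\,\bar v+\sum_{i=1}^LN_i,\qquad D_v\sim \mathrm D\!\left(\frac{m\,\nu_A(v)}{c_v}\right).\tag{2}$$

Here the $N_i$ are copies of $N$ and all summands are independent. The smoothing kernel is the law of $\mathrm{pr}(Z)$, which is supported in $\mathcal S$. Theorem 4.2 supplies $A$ and the $c_v$.

**Optimization of the smoothed objective.** For a target level $\tau\in[0,1]$, use the monotone transform

$$g_\tau(y)=\frac1B\log\frac{1+\varepsilon}{(\tau-y)_++\varepsilon}\in[0,1],\qquad B=\log(1+1/\varepsilon).\tag{3}$$

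Let $p$ be the density of $Z$, and define the clipped likelihood ratio

$$w_v(z)=\min\{M,\ p(z-c_v\bar v)/p(z)\}.$$

A *run at level $\tau$* starts from the uniform distribution $\nu_1$ on a finite net $\mathcal N\subset\mathcal S$. Each round $t=1,\dots,T$ has three steps.

1. Build $Z$ from $\nu_t$, draw it once, and evaluate $f$ at $X_t=\mathrm{pr}(Z)$.
2. Give each $v\in A$ the score $\hat\Gamma_t(v)=\frac m{c_v}\,g_\tau(f(X_t))\,(w_v(Z)-1)$. Give each $v\notin A$ a fixed bonus $\hat\Gamma_t(v)=\alpha$.
3. Set $\nu_{t+1}(v)\propto\nu_t(v)\exp(\eta\hat\Gamma_t(v))$.

The score is a finite-difference version of the score-function gradient estimator. The bonus protects the maximizer in rounds where it is not tested. The parameters are set in Appendix B.2.

### 3.1 A Motivating Example: Many Local Maxima

Let $\mathcal S=\mathbb B$ and $0<h\le1/2$. Take any finite set $P\subset\mathcal S\setminus\{x^*\}$ and put

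$$f(x)=1-\tfrac18|x-x^*|^2e^{\psi(x)},\qquad \psi(x)=h\min\{1,\mathrm{dist}(x,P)/r\}.$$

For small $r$, every point of $P$ is a strict local maximizer. Yet $f$ is an $(h,1)$-funnel, because $(1-s)^2e^h\le1-s$ for $s\ge h$.

By (1), our method tests steps of relative length about $1/m$, so it steps over these traps when $m\lesssim1/h$. The likelihood ratios have size roughly $e^{d/m}$. This trade-off produces the factor $e^{\tilde O(dh)}$.

## 4 Complexity Analysis

**Assumption 4.1 (Funnel).** There are $h\in[0,1/2]$, $\gamma\in(0,1]$, $x^*\in\mathcal S$ and $f^*\le1$ such that

$$f\big((1-s)x+sx^*\big)\ge f(x)+\gamma s\,(f^*-f(x))\qquad\text{for all }x\in\mathcal S,\ s\in[h,1].$$

An $(h,\gamma)$-funnel satisfies this with $f^*=\max f$. Allowing a smaller $f^*$ also covers additive perturbations; see Appendix A. The algorithm knows $h$ and $\gamma$, but neither $x^*$ nor $f^*$.

### 4.1 Invariance of the Kernel

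**Theorem 4.2.** *Let $b\ge2\log d+10$ and $\kappa\ge1$, and let $L$ be an integer with $2\le L\le e^b$. Put*

$$m=80\,bdL/\kappa,\qquad M=Le^{2\kappa+2}.$$

*For every finitely supported distribution $\nu$ on $\mathcal S$, there are $A$ and $(c_v)_{v\in A}$ such that the vector $Z$ in (2) has the following properties.*

*(i) $\nu(A)\ge3/4$.*

*(ii) For every $v\in A$, the measure $\mathrm{Law}(Z+c_v\bar v)-w_v\,\mathrm{Law}(Z)$ is nonnegative and has mass at most $2^{-L}$.*

*(iii) Let $\phi(z)=z_0^k\,\ell(\mathrm{pr}(z))$, where $k\in\{0,1\}$ and $\ell$ is bounded and Borel. With $Z^-=Z-N_L$ and an independent $U$,*

$$m\sum_{v\in A}\nu_A(v)\frac{\mathbb E[\phi(Z+c_v\bar v)-\phi(Z)]}{c_v}=k\,\mathbb E\phi(Z)-\frac Lb\,\mathbb E\big[\phi(Z^-+e^{-b}\bar U)-\phi(Z^-+e^{-2b}\bar U)\big].$$

*(iv) $m\le\mathbb EZ_0\le m+1$, $\ \mathrm{Var}\,Z_0\le2m+1$, and $\mathbb P(Z_0>2m+1)\le e^{-m/12}$.*

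The proof is in Appendix B.1. Part (ii) says that one sample tests every active candidate. Part (iii) with $k=0$ says that the average score of the active candidates is nearly zero, whatever the objective is.

### 4.2 Evaluation Complexity of Global Optimization

**Theorem 4.3.** *Let Assumption 4.1 hold, let $\varepsilon,\delta\in(0,1)$, and put $\Lambda=\gamma^{-1}\log(3d/\varepsilon)$. There is an algorithm that, with probability at least $1-\delta$, finds $\hat x$ with $f(\hat x)\ge f^*-\varepsilon$ using at most*

$$C\,d^3\Lambda^{14}\,\exp(C\Lambda^3dh)\,\log(2/\delta)$$

*evaluations of $f$.*

The proof is in Appendix B.2. The bound involves no Lipschitz constant, no condition number and no separation between the best and second-best local maxima.

### 4.3 Lower Bounds

**Theorem 4.4.** *Let $\mathcal S$ be a Euclidean ball. Consider any adaptive randomized algorithm that makes $n$ exact evaluations.*

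*(a) If $d$ is large enough and $n\le cd^3$, there is a continuous star-concave $f:\mathcal S\to[0,1]$ on which the output is $(c/\sqrt d)$-optimal with probability at most $1/3$.*

*(b) If $0<h\le1/2$ and $\varepsilon<h/4$, there is an $(h,1)$-funnel $f:\mathcal S\to[0,1]$ on which the output is $\varepsilon$-optimal with probability at most $(n+1)e^{-dh/4}$.*

The proof is in Appendix B.3. The funnel classes grow as $h$ increases or $\gamma$ decreases, so Theorems 4.3 and 4.4 give the following.

**Corollary 4.5.** *Fix $\gamma\in(0,1]$ and $q\ge1$. The randomized query complexity of maximizing $(h,\gamma)$-funnels on a ball to accuracy $d^{-q}$, with probability $2/3$, is*

- *$\tilde\Theta(d^3)$ if $0\le h\le1/(d\log^3d)$;*
- *superpolynomial if $hd/\log d\to\infty$;*
- *$\exp(d^{1-a+o(1)})$ if $h=d^{-a}$ with $a\in(0,1)$ fixed.*

*Remark.* Up to logarithms, traps of relative size $1/d$ cost nothing extra, and no algorithm overcomes larger ones with polynomially many evaluations. Star-concave maximization is also harder than concave maximization by a factor of about $d$.

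### 4.4 Noisy and Changing Objectives

We now use losses, as is customary for bandits. Let $\ell_1,\dots,\ell_T:\mathcal S\to[0,1]$ be any unknown sequence of Borel functions. In round $t$ the algorithm chooses $X_t\in\mathcal S$. It observes one number $O_t\in[0,1]$, whose conditional mean given the past and its current random choices is $\ell_t(X_t)$.

**Theorem 4.6.** *Let $G\ge1$ be known. Suppose that for some unknown $u\in\mathcal S$, and all $t$, all $x,y\in\mathcal S$ and all $s\in[0,1]$,*

$$\ell_t((1-s)x+su)\le(1-s)\ell_t(x)+s\ell_t(u),\qquad \ell_t((1-s)x+sy)\le\ell_t(x)+Gs.\tag{4}$$

*There is an algorithm with*

$$\mathbb E\sum_{t=1}^T\big(\ell_t(X_t)-\ell_t(u)\big)\le C\,d^{3/2}\sqrt T\,\log^4(3dGT).$$

The proof is in Appendix B.4. Convex losses with values in $[0,1]$ satisfy (4) for every $u$, with $G=1$. Lipschitz losses satisfy its second inequality with $G$ equal to the Lipschitz constant times the diameter of $\mathcal S$.

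**Corollary 4.7.** *Adversarial bandit convex optimization over any convex body, with losses in $[0,1]$, has minimax regret $O(d^{3/2}\sqrt T\log^4(3dT))$. Moreover, a uniformly random iterate maximizes a Lipschitz star-concave $f:\mathcal S\to[0,1]$ to expected error $\varepsilon$ after $\tilde O(d^3/\varepsilon^2)$ noisy evaluations, with polylogarithmic dependence on $G$.*

The first statement is the upper-bound half of the conjecture of Bubeck, Eldan and Lee. We do not prove a matching regret lower bound.

## 5 Conclusion

With a self-similar kernel and a logarithmic transform, probabilistic smoothing attains the query complexity of global optimization on funnels, up to logarithms in the factor $d^3$ and in the exponent $dh$. The same kernel improves the regret bound for adversarial bandit convex optimization by a factor of $d$.

The algorithms store weights on an exponentially large net, and whether their query bounds can be attained in polynomial time remains open. We have not optimized the logarithmic factors, and we make no claim about performance on particular benchmarks.

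## Appendix A. Verification of the Funnel Assumption

Let $F$ be star-concave about its maximizer $x^*$, and put $x_s=(1-s)x+sx^*$.

**Multiplicative perturbations.** Suppose $f^*-f=(F(x^*)-F)\,e^{\psi}$, where $\psi$ is any Borel function with $0\le\psi\le h/2$. For $s\ge h$, the gap at $x_s$ is at most the gap at $x$ multiplied by $(1-s)e^{h/2}\le e^{-s/2}\le1-s/4$. So $f$ is an $(h,1/4)$-funnel.

**Additive perturbations.** If $|f-F|\le\Delta$, then $f(x_s)\ge(1-s)f(x)+s\sup f-2\Delta$. So for any $h\in(0,1/2]$, Assumption 4.1 holds with $\gamma=1$ and $f^*=\sup f-2\Delta/h$. Taking $h$ of order $1/(d\Lambda^3)$ shows that Theorem 4.3 tolerates $\Delta$ of order $\varepsilon/(d\Lambda^3)$ with $\tilde O(d^3)$ evaluations.

## Appendix B. Proofs of Theoretical Results

Write $H$ for differential entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. We use four standard facts.

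- **(F1)** $\mathrm{KL}$, and hence $I$, is lower semicontinuous under weak convergence.
- **(F2)** For any event $E$, $\ P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$.
- **(F3)** Hardy's inequality: for $k\ge3$ and $\psi\in H^1(\mathbb R^k)$, $\ \int\psi^2|z|^{-2}\,dz\le4(k-2)^{-2}\int|\nabla\psi|^2$.
- **(F4)** Stam's inequality (see Dembo et al., 1991): a density on $\mathbb R^k$ with finite second moment and Fisher matrix $J$ has entropy at least $\frac k2\log(2\pi e)-\frac12\log\det J$.

### B.1 Proof of Theorem 4.2

**Step 1: choosing the active set.** Put $n=28bd/\kappa$. For $v$ in the support of $\nu$, take independent $D'_v\sim\mathrm D(n\nu(v))$. For a vector $\mathbf c$ with entries $c_v\in[0,e]$, define

$$Y_{\mathbf c}=N+\sum_vc_vD'_v\bar v,\qquad\Psi(\mathbf c)=H(Y_{\mathbf c})-\kappa n\sum_v\nu(v)\log_+c_v.$$

On its support, $N$ has density $1/(b\,z_0^{d+1}\mathrm{vol}\,\mathcal S)$, and there $z_0\ge e^{-2b}$. Adding an independent summand cannot decrease entropy, so

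$$H(Y_{\mathbf c})\ge H(N)\ge\log\mathrm{vol}\,\mathcal S-2b(d+1).$$

The first coordinate of $Y_{\mathbf c}$ is positive and has mean at most $en+1\le78bd\le e^b$. Its entropy is therefore at most $1+b$. Given its value $y_0$, the other coordinates lie in $y_0\mathcal S$. By Jensen's inequality,

$$H(Y_{\mathbf c})\le\log\mathrm{vol}\,\mathcal S+1+b(d+1).$$

Hence $H(Y_{\mathbf c})$ varies by at most $7bd$ as $\mathbf c$ varies.

Since $H(Y_{\mathbf c})=H(N)+I((D'_v)_v;Y_{\mathbf c})$, (F1) shows that $\Psi$ is lower semicontinuous. Let $\mathbf c$ be a minimizer, chosen measurably in $\nu$. Replacing an entry $c_v\le1$ by $0$ removes an independent summand and leaves the penalty unchanged. So we may assume that every entry lies in $\{0\}\cup(1,e]$.

Put $A=\{v:c_v>1\}$ and $Y=Y_{\mathbf c}$. Comparing $\mathbf c$ with the constant vector $e$ gives $\kappa n\,\nu(A^c)\le7bd$. This proves (i).

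**Step 2: active shifts have small relative entropy.** Fix $v\in A$ and put $a=n\nu(v)$. Take $\sigma>0$ with $c_ve^{-\sigma}>1$. Let $Y'$ be the vector obtained by replacing $c_v$ with $c_ve^{-\sigma}$.

In law, $Y=Y'+W\bar v$, where $W$ is independent of $Y'$ and is the sum of the Poisson points in $(c_ve^{-\sigma},c_v]$. By minimality,

$$I(W;Y)=H(Y)-H(Y')\le\kappa a\sigma.$$

On the other hand, $I(W;Y)$ is the average of $\mathrm{KL}(\mathrm{Law}(Y'+w\bar v)\,\|\,\mathrm{Law}(Y))$ over the law of $W$. The interval contains exactly one point with probability $a\sigma e^{-a\sigma}$. So for some $w\in(c_ve^{-\sigma},c_v]$, this relative entropy is at most $\kappa e^{a\sigma}$. Letting $\sigma\to0$ and using (F1),

$$\mathrm{KL}\big(\mathrm{Law}(Y+c_v\bar v)\,\big\|\,\mathrm{Law}(Y)\big)\le\kappa.\tag{5}$$

**Step 3: from relative entropy to a bounded ratio.** Write $\zeta=c_v\bar v$, and let $r$ be the density of $\mathrm{Law}(Y+\zeta)$ with respect to $\mathrm{Law}(Y)$. Since $r\log r\ge-1$, (5) gives $\mathbb E\log_+r(Y+\zeta)\le\kappa+1$.

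Let $\mathcal G=\{y:r(y+\zeta)\le e^{2\kappa+2}\}$. Markov's inequality gives $\mathbb P(Y\in\mathcal G)\ge1/2$. Also, for every Borel set $E$,

$$\mathbb P(Y\in\mathcal G,\ Y+\zeta\in E)\le e^{2\kappa+2}\,\mathbb P(Y\in E).\tag{6}$$

The intensities in (2) satisfy $m\nu_A(v)/c_v\ge Ln\nu(v)$ on $A$, because $80\ge28e$. By Poisson superposition, $Z$ is a sum of $L$ independent copies $Y^1,\dots,Y^L$ of $Y$ and an independent remainder.

With probability at least $1-2^{-L}$, some $Y^i$ lies in $\mathcal G$. Apply (6) to each $Y^i$, conditionally on the other summands, and sum over $i$. This gives

$$\mathbb P(Z+\zeta\in E)\le2^{-L}+M\,\mathbb P(Z\in E).$$

Taking $E=\{z:p(z-\zeta)>Mp(z)\}$ proves (ii).

**Step 4: invariance.** By homogeneity, $\mathbb E\phi(e^\sigma Z)=e^{k\sigma}\mathbb E\phi(Z)$. Put $a_v=m\nu_A(v)/c_v$. The law of $e^\sigma Z$ arises from that of $Z$ by two kinds of change.

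- For each $v\in A$, add an independent $\mathrm{Poisson}(a_v\sigma)$ number of terms $w\bar v$, with $w\in(c_v,e^\sigma c_v]$.
- For each $i$, add the signed measure $\frac\sigma b\big(\mathrm{Unif}[-b,-b+\sigma]-\mathrm{Unif}[-2b,-2b+\sigma]\big)$ to the law of $\log R_i$.

Since $|\phi(z)|\le\|\ell\|_\infty(1+z_0)$, the terms involving two or more changes contribute $O(\sigma^2)$.

Both $Z$ and $Z^-$ have densities, because $L\ge2$, and both have finite first moments. Translation is continuous in $L^1((1+|z|)\,dz)$. Hence $\mathbb E\phi(Z+y)$ and $\mathbb E\phi(Z^-+y)$ are continuous in $y$ on the cone over $\mathcal S$. Taking the right derivative at $\sigma=0$ therefore gives

$$k\,\mathbb E\phi(Z)=\sum_{v\in A}a_v\,\mathbb E[\phi(Z+c_v\bar v)-\phi(Z)]+\frac Lb\,\mathbb E\big[\phi(Z^-+e^{-b}\bar U)-\phi(Z^-+e^{-2b}\bar U)\big].$$

This is (iii).

**Step 5: the first coordinate.** We have $\sum_iR_i\le Le^{-b}\le1$. The variable $P_0=\sum_vc_vD_v$ has mean $\sum_v a_vc_v=m$ and variance $\sum_v a_vc_v^2/2\le2m$. Using $e^x-1\le x+x^2$ on $[0,1]$,

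$$\log\mathbb Ee^{P_0/6}=\sum_va_v\int_0^{c_v}(e^{w/6}-1)\frac{dw}w\le\frac m6\Big(1+\frac e6\Big)\le\frac m4.$$

Thus $\mathbb P(P_0>2m)\le e^{m/4-m/3}=e^{-m/12}$, which completes (iv). ∎

### B.2 Proof of Theorem 4.3

Let $L=\lceil C_1\Lambda\rceil$, where $C_1$ is a large absolute constant.

**Large $h$.** Suppose $h>1/(3L)$. Apply Assumption 4.1 with $s=1/2$ a total of $j=\lceil2\Lambda\rceil$ times. It follows that $f\ge f^*-\varepsilon$ on $x^*+2^{-j}(\mathcal S-x^*)$. Uniform sampling hits this set with probability at least $1-\delta$ in $\lceil2^{jd}\log(1/\delta)\rceil$ evaluations. This is within the claimed bound, since $jd\le C\Lambda^2dh$.

**Parameters.** From now on assume $h\le1/(3L)$. Put

$$b=128L\Lambda,\qquad\kappa=\max\{1,\,240\,bdLh\},\qquad\alpha=\frac1{16\Lambda},$$

and take $m$ and $M$ from Theorem 4.2. Then $m=\min\{80bdL,\,1/(3h)\}\ge L$ and $L/b=\alpha/8$. Since $d\le e^\Lambda$, a large enough $C_1$ ensures

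$$2me^{-m/12}+3dme^{-b}+m2^{-L}\le\frac1{48\Lambda}.\tag{7}$$

Let $\mathcal N\subset\mathcal S$ be an $e^{-3b}$-net with $\log|\mathcal N|\le d\log(3de^{3b})\le4bd$. Let $v^*\in\mathcal N$ be nearest to $x^*$. Finally set

$$K=mM,\qquad\eta=\frac{\alpha}{8K^2},\qquad T=\Big\lceil\frac{16bd}{\eta\alpha}\Big\rceil.$$

All scores satisfy $|\hat\Gamma_t(v)|\le K$.

We show that a run at any level $\tau\le f^*$ finds a point with $f>\tau-\varepsilon$ with probability at least $1/4$. Write $\mathbb E_t$ for expectation conditional on the history before round $t$, and let $\phi(z)=g_\tau(f(\mathrm{pr}(z)))$. For $v\in A$, put

$$\Gamma_t(v)=\frac m{c_v}\,\mathbb E_t[\phi(Z+c_v\bar v)-\phi(Z)].$$

By Theorem 4.2(ii),

$$\Gamma_t(v)-m2^{-L}\le\mathbb E_t\hat\Gamma_t(v)\le\Gamma_t(v).\tag{8}$$

**The average score is small.** By (8), Theorem 4.2(i), and Theorem 4.2(iii) with $k=0$,

$$\mathbb E_t\sum_v\nu_t(v)\hat\Gamma_t(v)\le\frac Lb+\frac\alpha4=\frac{3\alpha}8.\tag{9}$$

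**The score of $v^*$ is large.** Call round $t$ *lucky* if, given the preceding history, $f(X_t)>\tau-\varepsilon$ with probability at least $1/2$. We claim that $\mathbb E_t\hat\Gamma_t(v^*)\ge\alpha$ in every other round. This is immediate if $v^*\notin A$. So suppose $v^*\in A$, and write $r=c_{v^*}$.

Put $x_s=(1-s)x+sx^*$. Since $\tau\le f^*$, Assumption 4.1 gives

$$(\tau-f(x_s))_+\le(1-\gamma s)(\tau-f(x))_+\qquad\text{for }s\ge h.$$

As $B\le\gamma\Lambda$, the definition (3) then yields

$$g_\tau(f(x_s))-g_\tau(f(x))\ge\frac s{2\Lambda}\,\mathbf 1\{f(x)\le\tau-\varepsilon\}.$$

On the event $Z_0\le2m+1$, the step in (1) satisfies $s\ge r/(3m)\ge h$. Off that event, $\phi$ decreases by at most $1$. By Theorem 4.2(iv),

$$\frac mr\,\mathbb E_t[\phi(Z+r\,\overline{x^*})-\phi(Z)]\ge\frac1{12\Lambda}-2me^{-m/12}.$$

It remains to replace $x^*$ by $v^*$. This shifts the last $d$ coordinates by at most $e^{1-3b}$. Given $R_1$, those coordinates of $N_1$ are uniform on $R_1\mathcal S$, and $R_1\ge e^{-2b}$.

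Because $\mathbb B\subset\mathcal S$, we have $(1-|y|)\mathcal S+y\subset\mathcal S$ whenever $|y|\le1$. A shift by $y$ therefore changes the uniform law on $\mathcal S$ by at most $d|y|$ in total variation. So the replacement changes the expectation by at most $3de^{-b}$. Together with (7) and (8), this gives

$$\mathbb E_t\hat\Gamma_t(v^*)\ge\frac1{12\Lambda}-\frac1{48\Lambda}=\alpha.$$

**A lucky round occurs.** Since $\eta K\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log\nu_{t+1}(v^*)-\log\nu_t(v^*)\ge\eta\hat\Gamma_t(v^*)-\eta\sum_v\nu_t(v)\hat\Gamma_t(v)-\eta^2K^2.$$

By (9) and the claim, the right side has conditional mean at least $\eta\alpha/2$ in any round that is not lucky. The total increase of $\log\nu_t(v^*)$ never exceeds $\log|\mathcal N|\le4bd$.

Whether a round is lucky is determined before it starts. So the expected number of rounds before the first lucky one, capped at $T$, is at most $8bd/(\eta\alpha)\le T/2$. A lucky round therefore occurs with probability at least $1/2$, and the run succeeds with probability at least $1/4$.

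**Finding the level.** Bisect $[0,1]$ until the interval has length at most $\varepsilon$. At each midpoint $\tau$, make $O(\log(2\Lambda/\delta))$ independent runs. Keep the upper half if some run finds $f>\tau-\varepsilon$, and keep the lower half otherwise.

The best value found is always at least the lower endpoint minus $\varepsilon$. With probability at least $1-\delta$, the upper endpoint stays at least $f^*$ through all $O(\Lambda)$ bisections. The best point then has value at least $f^*-2\varepsilon$.

Each run costs $T=O(d^3\Lambda^{12}e^{4\kappa})$ evaluations, and $\kappa\le1+C\Lambda^3dh$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

### B.3 Proof of Theorem 4.4

**Part (a).** We may assume $d=2k$, by ignoring one coordinate if necessary, and $\mathcal S=2\mathbb B$. Write $x=(a,y)\in\mathbb R^k\times\mathbb R^k$.

Let $W\in\mathbb R^{k\times k}$ and $u\in\mathbb R^k$ have independent centered Gaussian entries of variance $1/k$. With $\rho=1/(100k)$, define

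$$F(x)=\Big(|y-Wa|^2+\rho\,(1-\langle u,a\rangle)^2\Big)^{1/2},\qquad x^*=\frac{(u,Wu)}{|u|^2}.$$

Then $F(x)$ is a seminorm of $x-x^*$. Let $\mathcal E$ be the event that $\|W\|\le3$, $|u|\le2$ and $|x^*|\le2$. It has probability $1-o(1)$, and on it $F\le10$ throughout $\mathcal S$.

*Step 1: a noisy oracle.* Suppose first that query $x_t$ returns $\log F(x_t)+\xi_t$. The $\xi_t$ are independent with density $q(s)=\cos^2(\pi s/2)$ on $[-1,1]$. The score $(q'/q)(\xi_t)$ has mean zero and second moment $\pi^2$.

Let $\mathcal F_t$ consist of the algorithm's random seed and the first $t$ answers. Let $p_t$ be the posterior density of $(W,u)$. Each likelihood factor has a bounded Lipschitz square root, since $F$ is bounded below on its support. Hence $\sqrt{p_t}\in H^1$. Define the positive definite $k\times k$ matrices

$$J_t=\mathbb E[(\nabla_W\log p_t)^\top\nabla_W\log p_t\mid\mathcal F_t],\qquad J'_t=\mathbb E[\nabla_u\log p_t\,(\nabla_u\log p_t)^\top\mid\mathcal F_t],$$

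and put $V_t=J_t+J'_t/\rho$. Initially $J_0=k^2I_k$ and $J'_0=kI_k$.

Let $(a,y)$ be the next query. Direct differentiation gives

$$(\nabla_W\log F)^\top\nabla_W\log F+\rho^{-1}\nabla_u\log F\,(\nabla_u\log F)^\top=aa^\top/F^2.$$

At the true parameters, $\nabla\log p_{t+1}=\nabla\log p_t-(q'/q)(\xi_{t+1})\nabla\log F$. The cross terms have mean zero, so

$$\mathbb E[V_{t+1}\mid\mathcal F_t]=V_t+\pi^2\,\mathbb E[F^{-2}\mid\mathcal F_t]\;aa^\top.\tag{10}$$

*Step 2: each query adds little information.* Suppose $a\ne0$, and put $\beta=V_t^{-1}a/(a^\top V_t^{-1}a)$, so that $\langle\beta,a\rangle=1$. Along a slice $\{W+z\beta^\top:z\in\mathbb R^k\}$, the residual $y-Wa$ is translated by $-z$. Apply (F3) to $\sqrt{p_t}$ on each slice, then integrate over the slices and over $u$. This gives

$$\mathbb E[F^{-2}\mid\mathcal F_t]\le\mathbb E\big[|y-Wa|^{-2}\mid\mathcal F_t\big]\le\frac{\beta^\top J_t\beta}{(k-2)^2}\le\frac1{(k-2)^2\,a^\top V_t^{-1}a}.$$

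By (10), concavity of $\log\det$ and the matrix determinant lemma,

$$\mathbb E[\log\det V_{t+1}\mid\mathcal F_t]\le\log\det V_t+\frac{\pi^2}{(k-2)^2}.$$

The same inequality is immediate when $a=0$.

The marginal posterior of $u$ has Fisher matrix at most $J'_t\preceq\rho V_t$. By (F4) and $\mathbb E|u|^2=1$, the negative part of $\log\det V_t$ is integrable, so we may take expectations and sum over $t$. We also have $\rho V_0=k(1+\rho k)I_k$ and $H(u)=\frac k2\log(2\pi e/k)$. Applying (F4) at time $n$ gives

$$I(u;\mathcal F_n)\le\frac k2\log(1+\rho k)+\frac{\pi^2n}{2(k-2)^2}\le\frac k{200}+\frac{\pi^2n}{2(k-2)^2}.$$

Let $(\hat a,\hat y)$ be the output, so $|\hat a|\le2$. If $u$ were independent of $\mathcal F_n$, the event $\langle u,\hat a\rangle>1/2$ would have probability at most $e^{-k/32}$. By (F2), for $n\le cd^3$ and $d$ large,

$$\mathbb P\big(\langle u,\hat a\rangle>1/2\big)\le1/4.\tag{11}$$

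*Step 3: freezing the noise.* Now fix an algorithm for exact evaluations. We may assume it never repeats a query. Feed it the answers $1-F(x_t)e^{\xi_t}/30$, so that (11) applies.

The point $x^*$ has a density under the prior, and hence also given $\mathcal F_n$. Almost surely it is neither a query nor on a line through two queries. So the directions $\omega_t=(x_t-x^*)/|x_t-x^*|$ are distinct.

Partition the unit sphere into finitely many Borel sets of small enough diameter, and shrink each to a compact subset by inner regularity. This yields deterministic disjoint compact cells such that, with probability at least $0.99$, all the $\omega_t$ fall in distinct cells.

Give each cell an independent value drawn from $q$. Using bump functions with disjoint supports, extend these values to a continuous function $\xi$ from the sphere to $[-1,1]$. Define

$$f(x)=1-\frac{F(x)}{30}\exp\Big(\xi\Big(\frac{x-x^*}{|x-x^*|}\Big)\Big),\qquad f(x^*)=1.$$

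This function is continuous, and it is affine along each ray from $x^*$. On $\mathcal E$ it is therefore star-concave, with values in $[0,1]$.

The run on $f$ can be coupled to agree with the noisy run for as long as the directions fall in new cells. Moreover, $f(a,y)\ge1-\sqrt\rho/200$ forces $F(a,y)<\sqrt\rho/2$, and hence $\langle u,a\rangle>1/2$.

By (11), conditionally on $\mathcal E$, the algorithm reaches accuracy $\sqrt\rho/200$ with probability at most $0.26+o(1)\le1/3$. Some fixed $f$ therefore has the same property. Since $\sqrt\rho$ is of order $1/\sqrt d$, this proves (a).

**Part (b).** Let $\mathcal S=\mathbb B$, let $u$ be uniform on the unit sphere, and put $F_0(x)=|x|^2+h/2$. Define

$$F_u(y)=\min\big\{(1-s)F_0(x):\ x\in\mathcal S,\ s\in\{0\}\cup[h,1],\ y=(1-s)x+su\big\},$$

and let $f_u=1-F_u/2$. The function $F_u$ is lower semicontinuous, with $0\le F_u\le F_0\le2$ and $F_u(u)=0$.

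Contracting toward $u$ by $s$ and then by $s'\ge h$ is a contraction by $s''\ge h$, where $1-s''=(1-s)(1-s')$. Hence $f_u$ is an $(h,1)$-funnel.

Suppose $\langle y,u\rangle\le\sqrt{h/2}\,|y|$. Then $y\ne u$ and $|y|^2-2\langle y,u\rangle\ge-h/2$. For any representation $y=(1-s)x+su$ with $s\in[h,1)$,

$$(1-s)F_0(x)-F_0(y)=\frac{s\,(|y|^2-2\langle y,u\rangle+s)}{1-s}-\frac{sh}2\ge0.$$

So $F_u(y)=F_0(y)$, and in particular $f_u(y)\le1-h/4$.

Run the algorithm on $1-F_0/2$. Its $n$ queries and its output are independent of $u$. By the spherical cap bound, each of these points has $\langle y,u\rangle>\sqrt{h/2}\,|y|$ with probability at most $e^{-dh/4}$. If none does, the run on $f_u$ is identical and its output is not $\varepsilon$-optimal. A union bound and averaging over $u$ prove (b). ∎

### B.4 Proof of Theorem 4.6

Assume $T\ge4d$, since otherwise the bound is trivial. In this proof, put $\Lambda=\log(3dGT)$. Use Theorem 4.2 with $\kappa=1$ and $b=L=\lceil C_1\Lambda\rceil$. For a large enough absolute constant $C_1$,

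$$2m\,2^{-L/2}\le1/T,\qquad(1+G)e^{-b}\le1/T.\tag{12}$$

Set

$$K=(m+1)M=O(d\Lambda^3),\qquad\eta=K^{-1}\sqrt{d/T},\qquad\beta=2\sqrt{d/T}.$$

Let $\mathcal N\subset\mathcal S$ be a $\delta$-net with $\delta=1/(GT)$ and $\log|\mathcal N|\le d\Lambda$. Let $\nu_1$ be uniform on $\mathcal N$.

**The algorithm.** In round $t$, apply Theorem 4.2 to $\nu_t$, obtaining an active set $A_1$ and a vector $Z^1$. Apply it again to $\nu_t$ conditioned on the remaining candidates, obtaining $A_2$ and $Z^2$. Continue while the remaining mass is at least $\beta$.

By Theorem 4.2(i), this produces at most $J=1+\log_4(1/\beta)=O(\Lambda)$ layers. Each has mass $p_j=\nu_t(A_j)\ge3\beta/4$, and the leftover mass $p_0$ is less than $\beta$.

Draw an index $j_t$ with probabilities $(p_j)_{j\ge0}$. If $j_t=0$, play any point. If $j_t=j\ge1$, draw $z$ from the size-biased law $z_0\,\mathrm{Law}(Z^j)(dz)/m_j$, where $m_j=\mathbb E_tZ^j_0\in[m,m+1]$, and play $X_t=\mathrm{pr}(z)$. Set

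$$\hat\Gamma_t(v)=\frac{\mathbf 1\{j_t=j\}}{p_j}\cdot\frac{m_j}{c_v}\,O_t\,\big(w_v(z)-1\big)\qquad\text{for }v\in A_j,$$

and set $\hat\Gamma_t(v)=0$ for leftover candidates. Update $\nu_{t+1}(v)\propto\nu_t(v)\exp(-\eta\hat\Gamma_t(v))$.

**Exponential weights.** We have $|\eta\hat\Gamma_t(v)|\le\eta K/(3\beta/4)\le1$, and

$$\mathbb E_t\sum_v\nu_t(v)\hat\Gamma_t(v)^2\le\sum_{j\ge1}p_j\cdot p_j\cdot\frac{K^2}{p_j^2}\le JK^2.$$

Use $e^{-x}\le1-x+x^2$ for $|x|\le1$ and telescope $\log\nu_t(v^*)$. For every fixed $v^*\in\mathcal N$, this gives

$$\mathbb E\sum_{t=1}^T\Big(\sum_v\nu_t(v)\hat\Gamma_t(v)-\hat\Gamma_t(v^*)\Big)\le\frac{d\Lambda}\eta+\eta TJK^2.\tag{13}$$

**Means of the estimates.** Let $\phi(z)=z_0\,\ell_t(\mathrm{pr}(z))$. For $v\in A_j$, put

$$\Gamma_t(v)=c_v^{-1}\,\mathbb E_t[\phi(Z^j+c_v\bar v)-\phi(Z^j)].$$

Size-biasing gives $\mathbb E_t\hat\Gamma_t(v)=c_v^{-1}\mathbb E_t[\phi(Z^j)(w_v(Z^j)-1)]$. Also $0\le\phi(z)\le z_0$, and Theorem 4.2(iv) gives $\mathbb E_t(Z^j_0+c_v)^2\le4m^2$. By Theorem 4.2(ii), Cauchy–Schwarz and (12),

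$$\Gamma_t(v)-1/T\le\mathbb E_t\hat\Gamma_t(v)\le\Gamma_t(v).\tag{14}$$

By (1), the hypotheses (4) imply, for all $r\ge0$ and $y\in\mathcal S$,

$$\phi(z+r\bar u)\le\phi(z)+r\,\ell_t(u),\qquad\phi(z+r\bar y)\le\phi(z)+(1+G)r.\tag{15}$$

**The comparator.** Choose $v^*\in\mathcal N$ within $\delta$ of $(1-\delta)u$. Then $\overline{v^*}=(1-\delta)\bar u+\delta\bar y$ for some $y\in\mathbb B\subset\mathcal S$. If $v^*$ belongs to a layer, (14) and the two inequalities in (15) give

$$\mathbb E_t\hat\Gamma_t(v^*)\le\ell_t(u)+(1+G)\delta\le\ell_t(u)+2/T.\tag{16}$$

If $v^*$ is leftover, (16) still holds, because $\hat\Gamma_t(v^*)=0\le\ell_t(u)$.

**The algorithm's loss.** Let $\lambda_j=\mathbb E_t\phi(Z^j)/m_j$. This is the expected loss given $j_t=j$. Apply Theorem 4.2(iii) with $k=1$. By the second inequality in (15), the term subtracted on its right side is at most $(1+G)e^{-b}$. Since $m_j\ge m\ge1$, (12) gives

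$$\sum_{v\in A_j}\frac{\nu_t(v)}{p_j}\,\Gamma_t(v)\ge\frac{m_j\lambda_j-(1+G)e^{-b}}m\ge\lambda_j-\frac1T.$$

Multiply by $p_j$, sum over $j$, and use (14):

$$\mathbb E_t\,\ell_t(X_t)\le\beta+\sum_{j\ge1}p_j\lambda_j\le\beta+\frac2T+\mathbb E_t\sum_v\nu_t(v)\hat\Gamma_t(v).\tag{17}$$

Combining (13), (16) and (17),

$$\mathbb E\sum_{t=1}^T\big(\ell_t(X_t)-\ell_t(u)\big)\le\frac{d\Lambda}\eta+\eta TJK^2+\beta T+4=O\big(\Lambda K\sqrt{dT}\big)=O\big(d^{3/2}\sqrt T\,\Lambda^4\big).\qquad∎$$
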